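# THE OPTIMAL RATE OF MEMORYLESS RANDOM PAIR UPDATES FOR SINGLY LINEAR CONSTRAINED QUADRATIC OPTIMIZATION ON A PATH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how far the random coordinate descent method of Necoara and Patrascu can be improved when its local step matrices are designed together with its probabilities. An iteration still draws one edge and moves the two blocks by a fixed linear function of their current partial gradients. For strongly convex quadratics on a path of $N$ nodes, with equal block Lipschitz constants and constraint blocks of equal norm, we find the exact order of the best worst-case linear rate. Symmetric step matrices need order $N^3$ iterations per unit of condition number, for any probabilities. For blocks of dimension at least three we construct nonsymmetric matrices that need $\mathcal O(N^{15/7})$. We prove that no probabilities, matrices or block sizes give a smaller order. We also improve the dependence on $\lambda_2(Q)$ for general convex objectives on poorly connected graphs, provided that each block dimension exceeds the degree of its node.

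**Key words.** coordinate descent, coupled constraint, lower bound, mean-square stability, nonsymmetric preconditioning

**AMS subject classifications.** 90C06, 90C25, 90C60

## 1. Introduction.

When the nodes of a network share one linear constraint, the cheapest step that moves resource and keeps feasibility involves two neighbors. Necoara and Patrascu [1] draw such a pair at random and take a projected gradient step on its two blocks. For smooth convex objectives their method (RCD) has expected error $\mathcal O(R^2(x_0)/(\lambda_2(Q)k))$, where $Q$ is the mean step matrix. They choose the probabilities by maximizing $\lambda_2(Q)$ in an SDP. On a path the optimal value has order $N^{-3}$. Our goal is to find what the same kind of iteration can achieve when the matrices are optimized too.

Later work treats larger groups of nodes [2] and general sketches [3], again with symmetric positive semidefinite step matrices. Accelerated variants [3, 4] have a better dependence on the accuracy. They store auxiliary sequences and evaluate gradients at extrapolated points, so they lie outside the class considered here. For averaging with one scalar per node and no extra memory, Olshevsky and Tsitsiklis [5] proved that smooth local rules need order $N^2$ synchronous rounds on a path.

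In sampling and averaging, diffusive rates can be beaten by skew-symmetric drifts [6] and nonreversible lifts [7, 8, 9]. We borrow the basic mechanism from these works. The square-root gain of a lift would suggest $N$ sweeps of the path, that is, $N^2$ pair updates. Here, however, the objective is unknown and may be nonseparable, and the random choice of the edge produces noise that a skew-symmetric term amplifies.

We show that the correct order lies strictly between $N^2$ and $N^3$. The results below assume equal block Lipschitz constants and, on the path, equal norms $\|a_i\|$.

- On the path, every fixed linear pair rule with rate $1-\mu/T$ on all $\mu$-strongly convex quadratics has $T=\Omega(N^{15/7})$ (Theorem 4.2).
- This order is attained if all blocks have dimension at least three (Theorem 3.3).
- On any connected graph with $\lambda_2(Q)\le p_{\min}$ and block dimensions exceeding the degrees, $T=\mathcal O(\lambda_2(Q)^{-2/3}p_{\min}^{-1/3})$ is attainable, where $p_{\min}$ is the smallest edge probability. With another parameter, the same construction handles general convex objectives. On the path it gives error $\mathcal O(N^{8/3}R^2(x_0)/k)$ for an averaged iterate (Theorem 3.4).

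No variable is added to the problem. A single constraint leaves $n_i-1$ free directions in block $i$, and we let these act as velocities, although the objective depends on them in an unknown way. To our knowledge, neither a polynomial improvement over (RCD) within this class nor a tight lower bound for the class was known.

Section 2 defines the class of methods. Section 3 gives the constructions and their rates, and Section 4 proves the lower bound.

## 2. Problem formulation.

We consider
$$f^*=\min\{f(x):\ x\in S\},\qquad S=\{x\in\mathbb R^n:\ a^\top x=0\}.$$
The vectors $x$ and $a$ have blocks $x_i,a_i\in\mathbb R^{n_i}$, indexed by the $N$ nodes of a connected graph $G=(V,E)$, and all $a_i\ne0$.

**ASSUMPTION 1.** *The function $f$ is convex and differentiable, and each partial gradient $\nabla_if$ is Lipschitz continuous in $x_i$ with constant $L_i=1/2$.*

Other constants reduce to these by rescaling the blocks, which changes $a$ and the norm. For equal constants this is only a change of units.

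We restrict $f$ to $S$ and write $\nabla f$ for the gradient projected on $S$. We translate so that $0$ is a minimizer and $f^*=0$. For an edge $e=(i,j)$, let $Q_e$ be the orthogonal projector onto the space $S_e$ of feasible vectors supported on blocks $i,j$. Assumption 1 implies [1, 10]
$$f(x+d)\le f(x)+\langle\nabla f(x),d\rangle+\tfrac12\|d\|^2\qquad\forall x\in S,\ d\in S_e, \tag{2.1}$$
and that $\nabla f$ has a global Lipschitz constant $L_f\le N/2$.

A *pair rule* consists of probabilities $p_e$ and matrices $W_e=Q_eW_eQ_e$, chosen independently of $f$. From $x_0\in S$ it draws independent edges $e_k$ with law $p$ and sets
$$x_{k+1}=x_k-W_{e_k}\nabla f(x_k).$$
The method (RCD) is the case $W_e=Q_e$. We put $Q=\sum_ep_eQ_e$, so that $\lambda_2(Q)$ is the smallest eigenvalue of $Q$ on $S$. We write $\phi_k=\mathbb Ef(x_k)$. As in [1], $R(x_0)$ is the largest distance between a minimizer and a point of $\{x\in S:f(x)\le f(x_0)\}$.

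A matrix $H\succeq0$ is *admissible* if its diagonal blocks have norm at most $1/2$, that is, if $f(x)=\frac12x^\top Hx$ satisfies Assumption 1. Its modulus of strong convexity on $S$ is denoted by $\mu$, and $\mu\le1$ by (2.1). A pair rule has *time constant* $T$ if
$$\limsup_{k\to\infty}\phi_k^{1/k}\le1-\mu/T$$
for every admissible $H$ with $\mu>0$ and every $x_0\in S$.

Let $u_i$ be the unit vector supported on block $i$ in the direction $a_i$. We call a vector *free* if it is orthogonal to all $u_i$. Let $P_i$ project onto the free vectors of block $i$, and put $P=\sum_iP_i$. Then $S=S_0\oplus\operatorname{range}P$, where $S_0=S\cap\operatorname{span}\{u_i\}$, and
$$Q_e=b_eb_e^\top+P_i+P_j,\qquad b_e=\frac{\|a_j\|u_i-\|a_i\|u_j}{(\|a_i\|^2+\|a_j\|^2)^{1/2}}.$$
The vectors $b_e$ span $S_0$.

By *the path* we mean the graph with nodes $0,\dots,N-1$, in which edge $i$ joins $i$ and $i+1$, with all $\|a_i\|$ equal. There $b_i=(u_i-u_{i+1})/\sqrt2$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, which we do not optimize.

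## 3. A random coordinate method with skew-symmetric steps.

Fix positive probabilities and numbers $\beta,\varepsilon>0$ with $\varepsilon\le\beta^2\le1$. For each edge $e=(i,j)$ choose a free unit vector $m_e\in S_e$ and a symmetric matrix $F_e$ such that
$$\varepsilon m_em_e^\top\preceq F_e\preceq5(P_i+P_j).$$
Define
$$D_e=b_eb_e^\top+F_e,\qquad W_e=D_e+\beta(m_eb_e^\top-b_em_e^\top).$$

> **Skew Random Coordinate (SRC) Method**
>
> 0) Draw an edge $e_k$ with law $p$.
>
> 1) Set $x_{k+1}=x_k-\eta W_{e_k}\nabla f(x_k)$.

Here $\eta\in(0,1]$ is a sufficiently small absolute constant. This is the pair rule with matrices $\eta W_e$. Its iterates are feasible, but the objective need not decrease at each step.

Let $W,D,F$ be the means of $W_e,D_e,F_e$, viewed as operators on $S$. Put
$$B=\beta\sum_ep_em_eb_e^\top,\qquad \mathcal L=\sum_ep_eb_eb_e^\top,\qquad \tau=\frac1{\varepsilon p_{\min}}.$$
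Our constructions will satisfy:

**(A1)** $F\succeq P/\tau$.

**(A2)** For each $q\in S_0$ there is a free $y$ with $y^\top Bq=\|q\|^2$ and $y^\top Fy\lesssim\tau\|q\|^2$.

Under (A1), $D=\mathcal L+F$ is positive definite on $S$, and we set $\|z\|_*^2=z^\top D^{-1}z$. Since $p_{\min}D_e\preceq D$, the Cauchy–Schwarz inequality gives
$$\|D_ew\|_*^2\le w^\top D_ew/p_{\min}. \tag{3.1}$$

**LEMMA 3.1.** *Assume (A1)–(A2) and let $J=I-2P$. Then $W$ is invertible on $S$, the matrix $X=JW^{-1}$ is symmetric, and for all $z,z'\in S$,*
$$\|X\|\lesssim\tau,\qquad \|Xz\|\lesssim\sqrt\tau\,\|z\|_*,\qquad |(z+z')^\top X(z+z')|\lesssim\|z\|_*^2+\tau\|z'\|^2 .$$

*Proof.* On $S_0\oplus\operatorname{range}P$ we have
$$JW=\begin{bmatrix}\mathcal L&-B^\top\\-B&-F\end{bmatrix},$$
which is symmetric. Let $(q,w)$ be an eigenvector whose eigenvalue satisfies $|t|\le1/(2\tau)$. On the free vectors $0\prec F+tI\preceq2F$. Hence $w=-(F+tI)^{-1}Bq$ and $q\ne0$. With $y$ from (A2),
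$$t\|q\|^2=q^\top\mathcal Lq+(Bq)^\top(F+tI)^{-1}Bq\ge\frac{(y^\top Bq)^2}{2y^\top Fy}\gtrsim\frac{\|q\|^2}{\tau}.$$
Thus every eigenvalue has modulus $\gtrsim1/\tau$. So $X=J(JW)^{-1}J$ is symmetric and $\|X\|\lesssim\tau$.

Now let $w=W^{-1}z$. Since $J$ commutes with $D$,
$$\|D^{1/2}Xz\|^2=w^\top Dw=w^\top z .$$
This quantity is at most $\|z\|_*^2$, and it is also $\lesssim\tau\|z\|^2$. The first bound gives $|z^\top Xz|\le\|z\|_*^2$. The second gives $\|XD^{1/2}\|=\|D^{1/2}X\|\lesssim\sqrt\tau$, which is the second claim. The third follows by expanding the quadratic form. □

### 3.1. Rate of convergence in expectation.

Let $H$ be admissible with $\mu>0$, and identify it with its compression to $S$. Write $\tilde v=H^{1/2}v$ for vectors and $\tilde M=H^{1/2}MH^{1/2}$ for matrices. By (2.1), $\|\tilde v\|\le\|v\|$ for $v\in S_e$. For a symmetric operator $C$ on $S$ define
$$\Gamma_e=\operatorname{tr}(C\tilde D_eC),\qquad \Gamma=\sum_ep_e\Gamma_e .$$
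Then
$$\|C\tilde b_e\|^2+\varepsilon\|C\tilde m_e\|^2\le\Gamma_e. \tag{3.2}$$
Two further conditions control the sampling noise:

**(A3)** $\|m_e\|_*^2\lesssim\beta^{-4}/p_{\min}$ for every $e$.

**(A4)** $\sum_ep_e(\tilde m_e^\top C\tilde m_e)^2\lesssim\beta^{-4}\Gamma$ for all such $H$ and $C$.

Both hold automatically when $\varepsilon=\beta^4$, by $\varepsilon p_{\min}m_em_e^\top\preceq D$ and (3.2).

**THEOREM 3.2.** *Assume (A1)–(A4). There is $T\lesssim\tau$ such that, for every admissible $H$ with $\mu>0$, the method (SRC) satisfies*
$$\phi_k\le\sqrt n\,\frac T\mu\Big(1-\frac\mu T\Big)^k\phi_0. \tag{3.3}$$

*Proof.* Put $A_e=\tilde W_e$ and $A=\tilde W$. The matrices $C_k=\mathbb E\,\tilde x_k\tilde x_k^\top$ satisfy $2\phi_k=\operatorname{tr}C_k$ and $C_{k+1}=\mathcal TC_k$, where
$$\mathcal TC=\mathbb E\,(I-\eta A_e)C(I-\eta A_e)^\top .$$
Take a symmetric $C$ with $\|C\|_F=1$ and a real $\delta$. Let $Z=(1-\delta)C-\mathcal TC$ and $\omega=\delta+\|Z\|_F$. Then
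$$\delta C+Z=\eta(AC+CA^\top)-\eta^2\,\mathbb E\,A_eCA_e^\top . \tag{3.4}$$
As in hypocoercivity arguments [11], we test this identity twice.

First multiply by $C$ and take the trace. The mixed symmetric and skew terms vanish, so
$$\operatorname{tr}(CA_eCA_e^\top)=\|\tilde D_e^{1/2}C\tilde D_e^{1/2}\|_F^2+2\beta^2\big[(\tilde b_e^\top C\tilde b_e)(\tilde m_e^\top C\tilde m_e)-(\tilde b_e^\top C\tilde m_e)^2\big].$$
The first term is at most $5\Gamma_e$. By (3.2), (A4) and Cauchy–Schwarz, the mean of the second is at most a constant times $\Gamma$. Also $\operatorname{tr}(C(AC+CA^\top))=2\Gamma$. For small $\eta$ we obtain
$$0<\eta\Gamma\le\omega. \tag{3.5}$$
In particular $Z\ne0$ if $\delta\le0$.

Now assume $\delta\ge0$. Put $Y=H^{-1/2}XH^{-1/2}$ and $t=\tau/\mu$, so that $\|Y\|\lesssim t$. We claim that
$$|\operatorname{tr}(CYA_eCA_e^\top)|\lesssim t\,\Gamma_e. \tag{3.6}$$
Split $A_e$ into $A^0=\tilde D_e$, $A^1=\beta\tilde m_e\tilde b_e^\top$ and $A^2=-\beta\tilde b_e\tilde m_e^\top$. The trace is the sum of the nine products $\langle YA^rC,CA^s\rangle_F$. Lemma 3.1, (3.1), (A3) and $D_eb_e=b_e$ give
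$$\|YA^0C\|_F\lesssim t\sqrt{\varepsilon\Gamma_e},\qquad \|Y\tilde b_e\|\lesssim t\sqrt\varepsilon,\qquad \|Y\tilde m_e\|\lesssim t\sqrt\varepsilon/\beta^2 .$$
With (3.2), this yields the following bounds up to constants:

| | $r=0$ | $r=1$ | $r=2$ |
|---|---|---|---|
| $\lVert YA^rC\rVert_F/(t\sqrt{\Gamma_e})$ | $\sqrt\varepsilon$ | $\sqrt\varepsilon/\beta$ | $\beta$ |
| $\lVert CA^r\rVert_F/\sqrt{\Gamma_e}$ | $1$ | $\beta/\sqrt\varepsilon$ | $\beta$ |

As $\sqrt\varepsilon\le\beta\le1$, they settle every product except $(r,s)=(2,1)$. That product has absolute value
$$\beta^2|\tilde m_e^\top CY\tilde b_e|\,|\tilde m_e^\top C\tilde b_e|\lesssim\beta^2\sqrt{\Gamma_e/\varepsilon}\cdot t\sqrt\varepsilon\cdot\sqrt{\Gamma_e},$$
and (3.6) follows.

Since $YA=I-2H^{-1/2}PH^{1/2}$ and $P\preceq\tau D$, we have $\operatorname{tr}(CYAC)\ge1-2\sqrt{t\Gamma}$. Since $CYC$ is symmetric,
$$|\operatorname{tr}(CYCA^\top)|=|\operatorname{tr}(CYC\tilde D)|\lesssim t\Gamma.$$
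Multiplying (3.4) by $CY$, taking the trace and using (3.5) gives
$$1\lesssim\sqrt{t\omega/\eta}+t\omega/\eta .$$
Hence $\omega\ge2\delta_0$, where $\delta_0=\mu/T<1$ and $T$ is a sufficiently large constant times $\tau$.

It follows that $\mathcal T$ has no real eigenvalue in $[1-\delta_0,\infty)$, and that $((1-\delta_0)I-\mathcal T)^{-1}$ has norm at most $1/\delta_0$. A linear map that preserves the positive semidefinite cone has its spectral radius as an eigenvalue, with an eigenvector in the cone [12, Chapter 1]. So the spectral radius of $\mathcal T$ is less than $1-\delta_0$, and
$$\Big\|\sum_{k\ge0}(1-\delta_0)^{-k-1}C_k\Big\|_F\le\frac{\|C_0\|_F}{\delta_0}=\frac{2\phi_0}{\delta_0}.$$
All terms are positive semidefinite. Taking traces gives (3.3). □

### 3.2. Selection of the matrices on the path.

We want a strong coupling $\beta$ and a weak damping $\varepsilon$. The automatic choice $\varepsilon=\beta^4$ leads to $N^{7/3}$, as we will see in Section 3.3. To reach $\varepsilon=\beta^8$ we tie each velocity to a second free direction, with a ratio that depends on the dyadic position of the node.

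**THEOREM 3.3.** *On the path with $N\ge6$ and all $n_i\ge3$, there is a method (SRC) with uniform probabilities that satisfies (3.3) with $T\lesssim N^{15/7}$.*

*Proof.* Let $\ell=2^h$ be the smallest power of two with $\ell\ge N^{4/7}$. Then $2\le\ell\le N$. Put
$$p_e=p=\frac1{N-1},\qquad \varepsilon=\ell^{-2},\qquad \beta=\ell^{-1/4},$$
so that $\tau\lesssim N^{15/7}$. Let $j(i)$ be the largest $j\le h$ such that $2^j$ divides $i$, and define
$$\gamma_i=\max\{1,\ 2^{3j(i)/4}\ell^{-1/4}\}.$$
At most $2N/2^j$ nodes have $j(i)=j$. Therefore $\sum_i\gamma_i^2\lesssim N$.

Choose orthonormal free vectors $m_i,z_i$ in block $i$. Set $c_i=m_i-m_{i+1}$ and $r_i=m_i-z_i/\gamma_i$. Edge $i$ uses the vector $m_i$ and the matrix
$$F_i=c_ic_i^\top+r_ir_i^\top+r_{i+1}r_{i+1}^\top+\varepsilon(P_i+P_{i+1}).$$
The required bounds on $F_i$ and condition (A1) are immediate. We check the other three conditions.

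*Condition (A2).* Given $q=\sum_iq_iu_i\in S_0$, let $\sigma_i=q_0+\dots+q_i$ and
$$y=\frac{\sqrt2}{\beta p}\sum_i\sigma_i(m_i+\gamma_iz_i).$$
Since $\sigma_{N-1}=0$, summation by parts gives $y^\top Bq=\sum_{i\le N-2}\sigma_i(q_i-q_{i+1})=\|q\|^2$. Moreover $r_i^\top y=0$ and $\sigma_i^2\le N\|q\|^2$. Hence
$$y^\top Fy\lesssim\frac{1+\varepsilon N^2}{\beta^2p}\|q\|^2\lesssim\tau N^2\ell^{-7/2}\|q\|^2\le\tau\|q\|^2 .$$

*Condition (A3).* Let $I$ be an interval of $\ell$ nodes containing $i$, and let $g\in S$. For every $i'\in I$,
$$(m_i^\top g)^2\le2(m_{i'}^\top g)^2+2\ell\sum_{e\subset I}(c_e^\top g)^2.$$
Averaging over $i'$ and using $1/\ell=\ell\varepsilon$, we get
$$(m_i^\top g)^2\lesssim\ell\sum_{e\subset I}g^\top D_eg. \tag{3.7}$$
Thus $\|m_i\|_*^2\lesssim\ell/p=\beta^{-4}/p$.

*Condition (A4).* Fix $i$ and put $i_j=2^j\lfloor i/2^j\rfloor$. Define
$$w_0=m_i,\qquad w_j=z_{i_j}/\gamma_{i_j}=m_{i_j}-r_{i_j}\quad(1\le j\le h),\qquad w_{h+1}=0 .$$
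Each $w_j$ is free and supported on one block, so $\|\tilde w_j\|\le\|w_j\|\le\ell^{1/4}2^{-3j/4}$.

Let $E(i,j)$ consist of the edges with both endpoints within distance $2^{j+1}$ of $i$. Then
$$\langle w_j-w_{j+1},g\rangle^2\lesssim2^j\sum_{e\in E(i,j)}g^\top D_eg,\qquad0\le j\le h. \tag{3.8}$$
Indeed, for $j<h$ the difference is a signed sum of at most $2^j$ vectors $c_e$ and at most two vectors $r_{i'}$, all within this range. For $j=h$ we apply (3.7) at $i_h$ and bound the term $r_{i_h}^\top g$ separately.

By symmetry of $C$ we have the telescoping identity
$$\tilde m_i^\top C\tilde m_i=\sum_{j=0}^h(\tilde w_j+\tilde w_{j+1})^\top C(\tilde w_j-\tilde w_{j+1}).$$
Applying (3.8) to the columns of $H^{1/2}C$ gives
$$|\tilde m_i^\top C\tilde m_i|\lesssim\sum_{j=0}^h\ell^{1/4}2^{-j/4}\Big(\sum_{e\in E(i,j)}\Gamma_e\Big)^{1/2}.$$
Each edge belongs to $E(i,j)$ for $\mathcal O(2^j)$ values of $i$. By Minkowski's inequality,
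$$\Big(\sum_ip\,(\tilde m_i^\top C\tilde m_i)^2\Big)^{1/2}\lesssim\sum_{j=0}^h\ell^{1/4}2^{j/4}\sqrt\Gamma\lesssim\sqrt{\ell\,\Gamma}.$$
This is (A4), and Theorem 3.2 applies. □

### 3.3. Selection of the matrices on a general graph.

Assume $n_i\ge\deg(i)+1$. In block $i$ choose orthonormal free vectors $m_e^i$, one for each edge $e\ni i$. Let $Z_i$ project onto the remaining free directions of that block. Put $\bar p_i=\sum_{e\ni i}p_e$ and $\bar p=\max_i\bar p_i$. For $e=(i,j)$ define
$$m_e=\frac{m_e^i+m_e^j}{\sqrt2},\qquad c_e=\frac{m_e^i-m_e^j}{\sqrt2},\qquad r_i=\frac1{\bar p_i}\sum_{e'\ni i}p_{e'}\langle u_i,b_{e'}\rangle m_{e'}^i,$$
$$F_e=c_ec_e^\top+r_ir_i^\top+r_jr_j^\top+Z_i+Z_j+\varepsilon m_em_e^\top .$$
Since $\|r_i\|\le1$, we have $F_e\preceq2(P_i+P_j)$.

Write $\lambda=\lambda_2(Q)$. For a parameter $\nu$ with $1\le\nu\le p_{\min}/\lambda$, set
$$\kappa=(\nu\lambda/p_{\min})^{1/3},\qquad\beta^2=\kappa/\nu,\qquad\varepsilon=\kappa\beta^2 .$$
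Then $\tau=\kappa/\lambda$. Thus $\kappa\le1$ is the factor gained over the estimate of [1].

**THEOREM 3.4.** *Let $n_i\ge\deg(i)+1$ for all $i$, let $1\le\nu\le p_{\min}/\lambda_2(Q)$, and run (SRC) with the above matrices.*

*(i) If $\nu=1$, then (3.3) holds with $T\lesssim\lambda_2(Q)^{-2/3}p_{\min}^{-1/3}$.*

*(ii) If $f$ satisfies Assumption 1, $R(x_0)<\infty$ and $L_f\bar p\le\nu p_{\min}$, then for all $k\ge1$,*
$$\frac1k\sum_{l=k}^{2k-1}\phi_l\lesssim\kappa\,\frac{R^2(x_0)}{\lambda_2(Q)\,k}. \tag{3.9}$$

*Proof.* The vectors $m_e,c_e$ and the ranges of the $Z_i$ decompose the free space orthogonally. This gives (A1).

For $q\in S_0$ take $y=\beta^{-1}\sum_e(b_e^\top\mathcal L^{-1}q)m_e$. Then $y^\top Bq=\|q\|^2$, $c_e^\top y=0$, $Z_iy=0$ and $r_i^\top y=u_i^\top q/(\sqrt2\beta\bar p_i)$. Since $\mathcal L=Q\succeq\lambda I$ on $S_0$,
$$y^\top Fy\le\beta^{-2}\big(\varepsilon/\lambda+1/p_{\min}\big)\|q\|^2\le2\tau\|q\|^2 .$$
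So (A2) holds. For $\nu=1$ we have $\varepsilon=\beta^4$, and (i) follows from Theorem 3.2.

We prove (ii) in four steps.

*Step 1: the skew part.* Let $K=W-D=B-B^\top$. We have $\|Bv\|^2\le\beta^2\bar p\,v^\top\mathcal Lv$. From $m_e=\sqrt2m_e^i\pm c_e$ we get
$$u_i^\top B^\top v=\beta\Big(\sqrt2\,\bar p_i\,r_i^\top v+\sum_{e\ni i}\pm p_e\langle u_i,b_e\rangle c_e^\top v\Big).$$
Square this, apply Cauchy–Schwarz and sum over $i$. Since $Bv\perp B^\top v$, the result is
$$\|Kv\|^2\le4\beta^2\bar p\,v^\top Dv. \tag{3.10}$$

*Step 2: a Lyapunov function.* We use a Moreau envelope, a device familiar from the analysis of stochastic methods [13]. With $\theta=1/(3\kappa p_{\min})$, define
$$\Lambda(x)=\kappa f(x)+\min_{y\in S}\Big\{f(y)+\frac{\|x-y\|_*^2}{2\theta}\Big\}.$$
Then $\kappa f\le\Lambda\le2f$. Let $y$ be the minimizer, $g=\nabla f(x)$ and $\hat g=\nabla f(y)$, so that $x-y=\theta D\hat g$. Put
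$$\Delta=\tfrac12\hat g^\top D\hat g+\beta^2\bar p\,\|g-\hat g\|^2+\kappa\,g^\top Dg .$$
We have
$$\hat g^\top Wg=\hat g^\top D\hat g+\theta^{-1}\langle x-y,g-\hat g\rangle+\hat g^\top K(g-\hat g).$$
By cocoercivity, the middle term is at least $\|g-\hat g\|^2/(\theta L_f)\ge3\beta^2\bar p\|g-\hat g\|^2$. By (3.10), the last term is at least $-\frac12\hat g^\top D\hat g-2\beta^2\bar p\|g-\hat g\|^2$. Therefore
$$\langle\hat g+\kappa g,Wg\rangle\ge\Delta. \tag{3.11}$$

Split $d=W_eg$ into
$$d'=D_e\big(g-\beta(m_e^\top g)b_e\big),\qquad d''=\beta(b_e^\top g)m_e,$$
and let $s_e=g^\top D_eg+\beta^2(m_e^\top g)^2$. Using (3.1),
$$\|d'\|_*^2\le2s_e/p_{\min},\qquad\|d''\|^2\le\kappa s_e,\qquad\|d\|^2\lesssim s_e. \tag{3.12}$$
Inequality (2.1) gives $s_e\lesssim\|Q_eg\|^2\le2f(x)$. Write $g=\hat g+(g-\hat g)$, and recall that the $m_e$ are orthonormal and $\varepsilon\le\beta^2$. We obtain
$$\kappa s_e\lesssim\Lambda(x),\qquad \kappa\,\mathbb Es_e=\kappa g^\top Dg+\varepsilon\sum_ep_e(m_e^\top g)^2\lesssim\Delta. \tag{3.13}$$

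Testing the minimum at $x+td$ with $y+td''$ shows that, for every real $t$,
$$0\le\Lambda(x+td)\le\Lambda(x)+t\langle\hat g+\kappa g,d\rangle+\tfrac12t^2h_e,$$
where $h_e=\|d''\|^2+\|d'\|_*^2/\theta+\kappa\|d\|^2\lesssim\kappa s_e$. In particular, $\langle\hat g+\kappa g,d\rangle^2\le2\Lambda(x)h_e$.

For $x^+=x-\eta d$ we thus have $0\le\Lambda(x^+)\le\Lambda(x)+\xi$, where $\xi=-\eta\langle\hat g+\kappa g,d\rangle+\eta^2h_e/2$. For small $\eta$, (3.11) and (3.13) give $\mathbb E\xi\le-\eta\Delta/2$ and $\mathbb E\xi^2\lesssim\eta^2\Lambda(x)\Delta$. Consequently, after fixing $\eta$ small enough,
$$\mathbb E\Lambda(x^+)\le\Lambda(x)-\eta\Delta/2,\qquad \mathbb E\Lambda(x^+)^2\le\Lambda(x)^2. \tag{3.14}$$

*Step 3: the function value.* By convexity,
$$x^\top XWg=x^\top Jg\ge f(x)-2\langle y,Pg\rangle-2\theta\,\hat g^\top Fg .$$
Condition (A1) and $\tau\beta^2\bar p\ge1$ give $\|Pg\|^2\lesssim\tau\Delta$. Also $\theta|\hat g^\top Fg|\lesssim\theta\kappa^{-1/2}\Delta\le\tau\Delta$. Lemma 3.1, (3.12), (3.13) and $1/p_{\min}\le\kappa\tau$ give $\mathbb E|d^\top Xd|\lesssim\tau\Delta$. Hence $\Psi(x)=\frac12x^\top Xx$ satisfies
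$$\eta f(x)\le\Psi(x)-\mathbb E\Psi(x^+)+\mathcal O\big(\|y\|\sqrt{\tau\Delta}+\tau\Delta\big). \tag{3.15}$$
Since $\|x-y\|_*^2\le2\theta\Lambda(x)$, Lemma 3.1 also gives $|\Psi(x)|\lesssim\tau(\Lambda(x)+\|y\|^2)$.

*Step 4: summation.* Write $R=R(x_0)$. We may assume $\phi_0>0$. By (2.1), the initial level set contains $\sqrt{2\phi_0}\,b_e$, so $2\phi_0\le R^2$. The sequence $v_k=\mathbb E\Lambda(x_k)$ is therefore nonincreasing and bounded by $R^2$.

Convexity and $f(y)\le\Lambda(x)$ give $\|y\|\le R\max\{1,\Lambda(x)/\phi_0\}$. The second part of (3.14) then shows that the minimizers $y_k$ associated with $x_k$ satisfy $\mathbb E\|y_k\|^2\le5R^2$.

Sum (3.15) over the iterations $k,\dots,2k-1$. By (3.14), the corresponding sum of $\mathbb E\Delta$ is at most $2v_k/\eta$. Using Cauchy–Schwarz, we obtain
$$\tfrac12kv_{2k}\le\sum_{l=k}^{2k-1}\phi_l\lesssim\tau R^2+\sqrt{\tau R^2\,kv_k}. \tag{3.16}$$
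The numbers $\zeta_k=kv_k/(\tau R^2)$ satisfy $\zeta_1\le1$ and $\zeta_{2k}\lesssim1+\sqrt{\zeta_k}$. They are bounded along powers of two, and hence for all $k$ because $v_k$ is nonincreasing. Now (3.16) gives (3.9). □

By convexity, (3.9) also bounds the expected error at the average of $x_k,\dots,x_{2k-1}$. On the path with uniform probabilities, $\lambda_2(Q)=(1-\cos(\pi/N))/(N-1)$ and $\bar p=2p_{\min}$. For large $N$, the choice $\nu=N$ covers every $f$ satisfying Assumption 1 and gives $\mathcal O(N^{8/3}R^2(x_0)/k)$. If $L_f=\mathcal O(1)$, as for separable objectives, a constant $\nu$ gives $\mathcal O(N^{7/3}R^2(x_0)/k)$.

## 4. A lower bound for all pair rules.

In this section $(p_e,W_e)$ is an arbitrary pair rule on the path, with $N\ge3$ and arbitrary block sizes. We put $M_e=p_eW_e$, $W=\sum_eM_e$ and $D=(W+W^\top)/2$. We call a vector in $\mathbb R^n$ *small* if all its blocks have norm at most $1/2$.

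The idea is that a fast rule must produce large flows from a gradient on which it dissipates little. A Hessian of rank two turns these flows into a feedback loop for the sampling noise.

**LEMMA 4.1.** *Suppose that the rule has time constant $T$, and let $v,w$ be small.*

*(i) For the $2\times2$ matrices $A_e=[v\ w]^\top W_e[v\ w]$, the map $C\mapsto\mathbb E(I-A_e)C(I-A_e)^\top$ on symmetric matrices has spectral radius at most one.*

*(ii) $D\succeq0$ and $|v^\top Ww|\le4$.*

*(iii) $W$ is invertible on $S$, and $\|W^{-1}\|\le4T$.*

*Proof.* (i) Let $U=[v\ w]$. For $0<\delta<1$, the matrix $H=(1-\delta)UU^\top+\delta I/2$ is admissible and positive definite. So the second-moment map of $x\mapsto x-W_eHx$ on $S$ has spectral radius at most one. By continuity this remains true at $\delta=0$. In that case $y=U^\top x$ evolves by $y\mapsto(I-A_e)y$. This proves (i) when $U^\top$ maps $S$ onto $\mathbb R^2$. Such pairs $v,w$ are dense, and the general case follows by continuity.

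(ii) By (i) and Jensen's inequality, the eigenvalues $\zeta$ of $U^\top WU$ satisfy $|1-\zeta|\le1$. Taking $w=0$ gives $0\le v^\top Dv\le2$. Hence $D\succeq0$ and $|v^\top Dw|\le2$.

The determinant of a real $2\times2$ matrix is the determinant of its symmetric part plus the square of the off-diagonal entry of its skew part. If the symmetric part is positive semidefinite, this entry is therefore bounded in modulus by the spectral radius. Here the spectral radius is at most $2$, which proves (ii).

(iii) Let $0\prec Y\preceq I$ on $S$. For small $\mu>0$, the matrix $H=\mu Y^{-1}$, extended by zero, is admissible and has modulus at least $\mu$. We have $\phi_k\ge f(\mathbb Ex_k)$ and $\mathbb Ex_k=(I-WH)^kx_0$. Thus every eigenvalue $\zeta$ of $WH$ on $S$ satisfies $|1-\zeta|^2\le1-\mu/T$, and so $|\zeta|\ge\mu/(2T)$.

It follows that $W$ is invertible and $YW^{-1}$ has spectral radius at most $2T$. Letting $Y$ tend to a projector, the same bound holds for the compression of $W^{-1}$ to any subspace. The symmetric part of $W^{-1}$ is $W^{-\top}DW^{-1}\succeq0$, and compressions to lines bound its norm by $2T$. Compressions to planes, with the determinant identity above, bound the norm of the skew part by $2T$. □

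**THEOREM 4.2.** *There are absolute constants $c>0$ and $N_0$ such that every pair rule with time constant $T$ on the path with $N\ge N_0$ nodes satisfies*
$$T\ge cN^{15/7}.$$
*If $W$ is symmetric, then $T\ge cN^3$. This includes (RCD) with any probabilities, and every pair rule with scalar blocks.*

*Proof. Step 1: the size of the local matrices.* The matrix $W$ is block tridiagonal. Denote its blocks by $W^{i,j}$ and put
$$\omega_i=p_i+\|W^{i,i+1}\|+\|W^{i+1,i}\|.$$
Fix a residue class modulo $3$. For each $i$ in this class, place leading left and right singular vectors of $W^{i,i+1}$, scaled by $1/2$, in block $i$ of $v$ and block $i+1$ of $w$. Then $v^\top Ww=\frac14\sum_i\|W^{i,i+1}\|$, summed over the class. Lemma 4.1(ii), applied also to the lower blocks, gives
$$\sum_i\omega_i\lesssim1.$$

We have $b_i^\top M_i=\sqrt2u_i^\top M_i=-\sqrt2u_{i+1}^\top M_i$. Read block $i+1$ from the first expression and block $i$ from the second. Only edge $i$ contributes to $W^{i,i+1}$ and $W^{i+1,i}$, so
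$$\|M_i^\top b_i\|\lesssim\omega_i. \tag{4.1}$$
Let $\chi_i=\sqrt2(u_0+\dots+u_i)$. Then $Q_i\chi_i=b_i$, and $Q_e\chi_i=0$ for $e\ne i$. Therefore
$$\chi_i^\top W=b_i^\top M_i,\qquad W\chi_i=M_ib_i,\qquad \chi_i^\top D\chi_i=b_i^\top M_ib_i\lesssim\omega_i. \tag{4.2}$$

The vector $\chi=\sum_i\chi_i$ satisfies $\chi^\top W\chi=\sum_ib_i^\top M_ib_i\lesssim1$, while its projection on $S$ has squared norm $\gtrsim N^3$. If $W$ is symmetric, Lemma 4.1 gives $W\succeq I/(4T)$ on $S$, and so $T\gtrsim N^3$. For scalar blocks each $W_e$ is a multiple of $b_eb_e^\top$, so this case applies.

*Step 2: a vector with large flows and small dissipation.* We return to general $W$ and put $\rho=N/T$. We must show $\rho\lesssim N^{-8/7}$, so we may assume $\rho\ge N^{-8/7}$.

Let $m=\lfloor N/3\rfloor$ and
$$x=\sum_{i<m}u_i-\sum_{i\ge N-m}u_i\in S,\qquad s=\frac{W^{-1}x}{4T}.$$
Lemma 4.1(iii) and (4.2) give
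$$\|s\|^2\le N,\qquad s^\top Ds=\frac{s^\top x}{4T}\le\rho,\qquad b_i^\top M_is=\frac{\sqrt2\,m}{4T}\gtrsim\rho\quad(m\le i<N-m). \tag{4.3}$$

*Step 3: localization.* Call an index $i\in[m,N-m)$ *good* if
$$\omega_{i-1}+\omega_i\le c_0/N,\qquad\|s_i\|^2+\|s_{i+1}\|^2\le c_0.$$
For a large absolute constant $c_0$, Markov's inequality gives at least $N/4$ good indices. Let $\vartheta(i)$ count the good indices smaller than $i$, and put $\ell=\lceil N^{4/7}\rceil$. For $k\in\mathbb Z$ define
$$\psi_k(i)=\cos\frac{\pi(\vartheta(i)-k\ell)}{2\ell}\quad\text{if }|\vartheta(i)-k\ell|\le\ell,$$
and $\psi_k(i)=0$ otherwise. Then $\sum_k\psi_k(i)^2=1$.

Let $s^k$ have blocks $\psi_k(i)s_i$, so that $\sum_k\|s^k\|^2\le N$. Expanding the quadratic forms gives the discrete IMS localization formula (compare [14]):
$$\sum_k(s^k)^\top Ds^k=s^\top Ds-\sum_i\Big[\sum_k\big(\psi_k(i)-\psi_k(i+1)\big)^2\Big]s_i^\top D^{i,i+1}s_{i+1}.$$
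The bracket vanishes unless $i$ is good, and then it is $\mathcal O(\ell^{-2})$. So the right side is $\lesssim\rho+\ell^{-2}\lesssim\rho$.

All terms on the left are nonnegative. For large $N$ we can therefore find $k$ with $1\le k\le N/(4\ell)-1$ such that $z=s^k$ satisfies
$$\|z\|^2\lesssim\ell,\qquad z^\top Dz\lesssim\rho\ell/N. \tag{4.4}$$

Let $I$ be the set of good indices with $k\ell\le\vartheta(i)\le k\ell+\ell/2$. Then $|I|\asymp\ell$, and $\psi_k\ge1/\sqrt2$ on $I$. For $i\in I$, (4.1) and (4.3) give
$$b_i^\top M_iz=\psi_k(i)\,b_i^\top M_is+\mathcal O\Big(\frac1{N\ell}\Big),\qquad \frac1{N\ell}\le N^{-3/7}\rho .$$
By (4.2), (4.4) and Cauchy–Schwarz for $D$,
$$|b_i^\top M_iz+z^\top M_ib_i|=2|\chi_i^\top Dz|\lesssim\frac{\sqrt{\rho\ell}}N\lesssim N^{-1/7}\rho .$$
Hence, for large $N$, the coupling is strong in both directions:
$$|b_i^\top M_iz|\gtrsim\rho,\qquad|z^\top M_ib_i|\gtrsim\rho\qquad(i\in I). \tag{4.5}$$

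*Step 4: the test Hessian.* Let $I'$ be the larger parity class of $I$. Define
$$v=\frac z{c_1\sqrt\ell},\qquad w=\frac12\sum_{i\in I'}t_iu_i,\qquad t_i\in[-1,1].$$
By (4.4), both vectors are small for a suitable absolute constant $c_1$. Each $Q_ew$ is a multiple of $b_e$ of norm at most one, and it vanishes unless $e\in\{i-1,i\}$ for some $i\in I'$. Thus
$$v^\top Dv\lesssim\rho/N,\qquad w^\top Dw\lesssim\ell/N. \tag{4.6}$$

Write $A_{rs}$ for the entries of the random matrix $A_e$ of Lemma 4.1. We claim that $t$ can be chosen with all but at most two entries equal to $\pm1$, and with
$$\mathbb E[(1-A_{11})A_{21}]=\mathbb E[A_{12}(1-A_{22})]=0. \tag{4.7}$$
We use the standard proof of the Hobby–Rice theorem [15]. For a unit vector $\xi\in\mathbb R^3$, cut $[0,|I'|]$ into three consecutive intervals of lengths $|I'|\xi_r^2$. Consider the function equal to $\operatorname{sign}\xi_r$ on the $r$-th interval, and let the $t_i$ be its integrals over the unit cells. Then $t$ is continuous and odd in $\xi$, and at most two of its entries differ from $\pm1$.

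Both expressions in (4.7) are continuous and odd in $t$. By the Borsuk–Ulam theorem, a continuous odd map from the unit sphere of $\mathbb R^3$ to $\mathbb R^2$ has a zero. This proves the claim.

By (4.7), the map in Lemma 4.1(i) preserves diagonal matrices. It acts on their entries by the nonnegative matrix
$$\begin{bmatrix}\mathbb E(1-A_{11})^2&\mathbb EA_{12}^2\\ \mathbb EA_{21}^2&\mathbb E(1-A_{22})^2\end{bmatrix}.$$
Its spectral radius is at most one. Hence its diagonal entries are at most one, and
$$\mathbb EA_{12}^2\,\mathbb EA_{21}^2\le\big(1-\mathbb E(1-A_{11})^2\big)\big(1-\mathbb E(1-A_{22})^2\big)\le4(v^\top Dv)(w^\top Dw). \tag{4.8}$$

For $i\in I'$ we have $Q_iw=t_ib_i/(2\sqrt2)$ and $p_i\le c_0/N$. By (4.5), $p_i>0$ and
$$\mathbb EA_{21}^2\ge\sum_{i\in I'}\frac{(w^\top M_iv)^2}{p_i}\gtrsim(|I'|-2)\,\frac{\rho^2}{\ell}\,N\gtrsim N\rho^2 .$$
In the same way, $\mathbb EA_{12}^2\gtrsim N\rho^2$. Now (4.6) and (4.8) give $N^2\rho^4\lesssim\rho\ell/N^2$, that is, $\rho^3\lesssim N^{-24/7}$. Therefore $T=N/\rho\gtrsim N^{15/7}$. □

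The bound also applies to sublinear estimates of the form used in [1].

**COROLLARY 4.3.** *Suppose that a pair rule on the path satisfies*
$$\frac1k\sum_{l=k}^{2k-1}\phi_l\le\Theta\,\frac{R^2(x_0)}k$$
*for all $k\ge1$, all $x_0\in S$ and all admissible quadratics with $\mu>0$. This holds in particular if always $\phi_k\le\Theta R^2(x_0)/k$. Then, for large $N$, we have $\Theta\gtrsim N^{15/7}$, and $\Theta\gtrsim N^3$ if $W$ is symmetric.*

*Proof.* For these quadratics $R^2(x_0)=2\phi_0/\mu$. The assumed inequality is thus linear in $x_0x_0^\top$, and it extends to every positive semidefinite initial second moment. Apply it to a positive semidefinite eigenvector of the second-moment map whose eigenvalue is the spectral radius $r$ [12].

With $k=\lceil4\Theta/\mu\rceil$ we get $\min\{r,1\}^{2k}\le1/2$. Hence
$$r\le1-\frac1{4k}\le1-\frac{\mu}{16\Theta+4}.$$
The rule has time constant $16\Theta+4$, and Theorem 4.2 applies. □

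## 5. Conclusion.

We determined how far the scheme of [1] can be improved by choosing its probabilities and step matrices, for strongly convex quadratics on a path with equal Lipschitz constants and equal norms $\|a_i\|$. For blocks of dimension at least three, the best time constant is $\Theta(N^{15/7})$, while the choice of probabilities alone cannot go below order $N^3$. The order $N^2$ suggested by lifted Markov chains is excluded by mean-square stability.

For general convex objectives in the same setting, the best constant in the averaged $R^2(x_0)/k$ estimate lies between orders $N^{15/7}$ and $N^{8/3}$. We have not closed this gap, and we do not claim that the bounds of Theorem 3.4 are optimal.
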